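# A short proof of Zhao's existence theorem for variational inequalities under generalized positive homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao proved that a variational inequality on a closed convex set has a solution and no exceptional family if its map $f$ is continuous and $f-f(0)$ is generalized positively homogeneous and satisfies a sign condition on the recession cone. We prove the full theorem, including compactness of the solution set, by applying Brouwer's theorem once to an explicit map whose fixed points are exactly the solutions. No degree theory, alternative theorem or auxiliary variational inequality is needed. The same argument gives three further results from Zhao's paper.

*Keywords:* Variational inequality; Generalized positive homogeneity; Exceptional family; Brouwer's theorem; Complementarity problem

## 1. Introduction

Given a nonempty closed convex set $K\subset R^n$ and a continuous map $f:R^n\to R^n$, the variational inequality $\mathrm{VI}(K,f)$ asks for a point $x$ with

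$$x\in K,\qquad f(x)^{\mathrm T}(y-x)\ge 0\quad\text{for all } y\in K.$$

For $K=R^n_+$ this is the nonlinear complementarity problem $\mathrm{NCP}(f)$:

$$x\ge0,\qquad f(x)\ge0,\qquad x^{\mathrm T}f(x)=0.$$

On an unbounded set, solvability depends on the behaviour of $f$ at infinity. Moré [10] obtained solutions on cones from strict copositivity and a homogeneity-type condition. Zhao [12, Theorem 2.2] treated general closed convex sets under generalized positive homogeneity. He first shows by degree theory that a problem without solutions has an exceptional family. He then excludes such families by normalizing an unbounded sequence, and normalizes a second sequence to bound the solution set. Gowda and Sossa [4] later studied weakly homogeneous maps, also by degree theory.

The shortest route we know from the existing literature is to verify a coercivity condition by normalization and then quote an existence criterion such as [2, Proposition 2.2.3]. That criterion needs its own proof. To avoid degree theory, one usually solves auxiliary problems on bounded parts of $K$ by the Hartman–Stampacchia theorem [6]. One then returns to $K$ by an interior-point argument [9, Chapter I] or by a limit, as Hieu [7, Theorem 4.1] does for polynomial maps. Alternatively, one uses the KKM lemma and the finite intersection property, following Fan [3]. In each case, the assertion about exceptional families requires an additional computation.

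The purpose of this note is to make that one computation prove existence as well, so that the auxiliary problems and the return to $K$ disappear. We average the usual projection map with a reference point $\hat x$, using $f(x)^{\mathrm T}(x-\hat x)$, clipped to $[0,1]$, as the weight. A one-line identity excludes exceptional families and forces the weight to vanish at every fixed point.

The ingredients are classical. The projection reformulation appears in [1], and the normalization is the one used in [4,7,12]. The segment from $\hat x$ to the projection is Zhao's homotopy. Replacing a homotopy parameter by a cut-off function is the standard elementary proof of the Leray–Schauder alternative [5], which Isac [8] applied to exceptional families. Weights given by the positive part of a violated inequality occur in Nash [11]. Our contribution is this choice of weight and the resulting shorter proof.

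## 2. Solvability of VI(K, f)

As in [12], $K$ is unbounded, closed and convex, and $f$ is continuous. Write $G(x)=f(x)-f(0)$ and $\mathrm{Cone}(K)=\{\lambda x:\lambda\ge0,\ x\in K\}$. The set of unit recession directions of $K$ is

$$\bar S=\{u:\ \|u\|=1,\ y+su\in K\text{ for all }y\in K,\ s\ge0\}.$$

The normal cone at $y\in K$ is $\mathcal N_K(y)=\{z: z^{\mathrm T}(v-y)\le0\text{ for all }v\in K\}$.

**Definition 2.1** (Zhao [12]). A sequence $\{x^r\}$ with $\|x^r\|\to\infty$ is an *exceptional family with respect to* $\hat x$ if there are numbers $\alpha_r>0$ with

$$\pi_r:=(1+\alpha_r)x^r-\alpha_r\hat x\in K,\qquad -f(x^r)-\alpha_r(x^r-\hat x)\in\mathcal N_K(\pi_r).\tag{1}$$

**Definition 2.2** (Zhao [12]). The map $G$ is *generalized positively homogeneous* on $\mathrm{Cone}(K)$ if there are $\lambda_0>0$ and a real function $c$, with $c(\lambda)\to\infty$ as $\lambda\to\infty$, such that $G(\lambda x)=c(\lambda)G(x)$ whenever $x\in\mathrm{Cone}(K)$ and $\lambda\ge\lambda_0$.

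For such a map, $\mu^*_{\inf}$ and $\mu^*_{\sup}$ denote the lower and upper limits of

$$\frac{|x^{\mathrm T}f(x)|}{\|x\|\,c(\|x\|)}\qquad\text{as }\|x\|\to\infty,\ x\in\mathrm{Cone}(K).$$

We use two textbook facts (see [9, Chapter I]).

(a) *Brouwer's theorem.* A continuous self-map of a nonempty compact convex subset of $R^n$ has a fixed point. Hence so does a continuous map $T:K\to K$ with bounded range, by restriction to the closed convex hull of $T(K)$.

(b) *Projection.* The Euclidean projection $\Pi_K$ is continuous, and $y=\Pi_K(z)$ if and only if $y\in K$ and $z-y\in\mathcal N_K(y)$.

Put $p(x)=\Pi_K(x-f(x))$. By (b), the fixed points of $p$ are the solutions of $\mathrm{VI}(K,f)$. Testing the normal vector $x-f(x)-p(x)$ at $v=x$ gives

$$f(x)^{\mathrm T}(x-p(x))\ge\|x-p(x)\|^2\ge0\qquad(x\in K).\tag{2}$$

**Theorem 2.1** (Zhao [12, Theorem 2.2]). *Let $\hat x\in K$, and let $G$ be generalized positively homogeneous on $\mathrm{Cone}(K)$. Suppose that*

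$$u^{\mathrm T}G(u)\ne-\mu\qquad\text{for all }u\in\bar S,\ \mu\in[\mu^*_{\inf},\mu^*_{\sup}].\tag{3}$$

*Then $\mathrm{VI}(K,f)$ has no exceptional family with respect to $\hat x$, and its solution set is nonempty and compact.*

**Proof.** Let $h(x)=f(x)^{\mathrm T}(x-\hat x)$ and $L=\{x\in K:h(x)\le1\}$.

*Step 1: $L$ is compact.* It is closed. If it is unbounded, choose $x^k\in L$ with $r_k=\|x^k\|\to\infty$ and $u^k=x^k/r_k\to u$. Then $u\in\bar S$, because for $y\in K$ and $s\ge0$ the points $(1-s/r_k)y+(s/r_k)x^k$ eventually lie in $K$ and tend to $y+su$. For large $k$, homogeneity gives

$$\frac{f(x^k)}{c(r_k)}=G(u^k)+\frac{f(0)}{c(r_k)}\longrightarrow G(u),\tag{4}$$

and therefore

$$\lim_{k\to\infty}\frac{h(x^k)}{r_kc(r_k)}=u^{\mathrm T}G(u)=\lim_{k\to\infty}\frac{(x^k)^{\mathrm T}f(x^k)}{r_kc(r_k)}.\tag{5}$$

Since $h(x^k)\le1$, the first equality shows that $\mu:=-u^{\mathrm T}G(u)\ge0$. The second then shows that $\mu\in[\mu^*_{\inf},\mu^*_{\sup}]$, contrary to (3).

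*Step 2: there is no exceptional family.* Let $E$ be the set of points $x$ satisfying

$$x=t\hat x+(1-t)p(x)\quad\text{for some }t\in(0,1].$$

Such a point lies in $K$, and (2) gives

$$t\,h(x)=-(1-t)f(x)^{\mathrm T}(x-p(x))\le0.\tag{6}$$

Thus $h\le0$ on $E$, and $E\subset L$ is bounded. The normal vector in (1) equals $x^r-f(x^r)-\pi_r$, so (1) says that $\pi_r=p(x^r)$. Hence $x^r\in E$, with $t=\alpha_r/(1+\alpha_r)$, and $\|x^r\|\to\infty$ is impossible.

*Step 3: the solution set is nonempty and compact.* Define $T:K\to K$ by

$$T(x)=w(x)\hat x+(1-w(x))p(x),\qquad w(x)=\min\{1,\max\{0,h(x)\}\}.$$

This map is continuous and equals $\hat x$ outside the compact set $L$. By (a), it has a fixed point $x$. If $w(x)>0$, then $x\in E$ and $h(x)>0$, contradicting (6). So $w(x)=0$ and $x=p(x)$ is a solution.

Conversely, every solution has $h(x)\le0$, as one sees by taking $y=\hat x$. It therefore lies in $L$ and is fixed by $T$. The solution set is thus the fixed point set of $T$, a closed subset of $L$. □

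The remarks below are not needed for the proof.

**Remark 2.1.** For compactness, Zhao also assumes that $f$ is *strictly copositive* on $\bar S$, that is, $u^{\mathrm T}G(u)>0$ for all $u\in\bar S$. This is in fact equivalent to (3). For $u\in\bar S$, the second equality in (5) holds along $x^k=\hat x+ku$ and shows that $|u^{\mathrm T}G(u)|\in[\mu^*_{\inf},\mu^*_{\sup}]$. So (3) forces $u^{\mathrm T}G(u)>0$. The converse holds because $\mu^*_{\inf}\ge0$.

**Remark 2.2.** Allowing $\lambda_0$ to depend on $x$ in Definition 2.2 gives the same class of maps. We may suppose that $G(z)\neq0$ for some $z\in\mathrm{Cone}(K)$. Fix $\lambda\ge\lambda_0(z)$ and $x\in\mathrm{Cone}(K)$. For large $s$, evaluating $G(s\lambda z)$ in two ways gives $c(s\lambda)=c(s)c(\lambda)$. Hence

$$c(s)G(\lambda x)=G(s\lambda x)=c(s)c(\lambda)G(x)$$

for large $s$, and the threshold $\lambda_0(z)$ serves for every $x$.

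Steps 2 and 3 also work for other continuous functions $h:K\to R$. If $h\le0$ on $E$ and $\{x\in K:h(x)\le1\}$ is bounded, they give a solution and exclude exceptional families. If also $h\le0$ at every solution, they give compactness. This yields two more of Zhao's results.

**Corollary 2.1** (Zhao [12, Theorem 2.3]). *Let $0\in K$, and let $f$ be strictly copositive on $\bar S$. Suppose that, for some $\lambda_0>0$ and some function $c$ with $c(\lambda)\to\infty$,*

$$x^{\mathrm T}G(\lambda x)\ge c(\lambda)\,x^{\mathrm T}G(x)\qquad(x\in\mathrm{Cone}(K),\ \lambda\ge\lambda_0).\tag{7}$$

*Then the conclusions of Theorem 2.1 hold with $\hat x=0$.*

**Proof.** Only Step 1 changes. By (7), for large $k$,

$$\frac{h(x^k)}{r_kc(r_k)}\ge(u^k)^{\mathrm T}G(u^k)+\frac{(u^k)^{\mathrm T}f(0)}{c(r_k)}\longrightarrow u^{\mathrm T}G(u)>0,$$

which contradicts $h(x^k)\le1$. □

**Corollary 2.2** (Zhao [12, Corollary 2.4]). *Let $K$ be a product of closed intervals, let $\hat x\in K$, and let $G$ be generalized positively homogeneous on $\mathrm{Cone}(K)$. If $\max_i u_iG_i(u)>0$ for all $u\in\bar S$, then the conclusions of Theorem 2.1 hold.*

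**Proof.** Take $h(x)=\max_i f_i(x)(x_i-\hat x_i)$. The projection acts coordinatewise, so (2) and (6) hold in each coordinate, and $h\le0$ on $E$. At a solution $x$, let $y$ be $x$ with its $i$th coordinate replaced by $\hat x_i$. Testing with these points gives $h(x)\le0$. Finally, in Step 1, (4) gives

$$\frac{h(x^k)}{r_kc(r_k)}\longrightarrow\max_i u_iG_i(u)>0,$$

which contradicts $h(x^k)\le1$. □

We do not treat the version for extended rectangular sets in [12, Theorem 2.4].

## 3. Exceptionally regular maps and NCP(f)

A third choice of $h$ gives Zhao's result on complementarity problems. In this section $K=R^n_+$ and $\hat x=0$.

**Definition 3.1** (Zhao and Isac; see [12, Definition 3.1]). The map $G$ is *exceptionally regular* if no unit vector $u\ge0$ and number $\pi\ge0$ satisfy

$$G_i(u)=-\pi u_i\ \text{ when }u_i>0,\qquad G_i(u)\ge0\ \text{ when }u_i=0.$$

These conditions on $(u,\pi)$ are equivalent to $G(u)+\pi u\ge0$ and $u^{\mathrm T}(G(u)+\pi u)=0$.

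**Theorem 3.1** (Zhao [12, Theorem 3.1]). *Let $f$ be continuous, and let $G$ be exceptionally regular and generalized positively homogeneous on $R^n_+$. Then there is no exceptional family with respect to $0$, and $\mathrm{NCP}(f)$ is solvable.*

**Proof.** The set $E$ contains $0$. It suffices to show that $E$ is bounded, since we can then take $h(x)=\operatorname{dist}(x,E)$.

If $x\in E$ is nonzero, then $(1+\alpha)x=p(x)=\max\{0,x-f(x)\}$ for some $\alpha>0$. Hence $f(x)+\alpha x$ is nonnegative and orthogonal to $x$. With $v=x/\|x\|$, this gives

$$v^{\mathrm T}f(x)=-\alpha\|x\|\le0,\qquad f(x)-\big(v^{\mathrm T}f(x)\big)v\ge0.$$

Suppose that $x^k\in E$, $r_k=\|x^k\|\to\infty$ and $x^k/r_k\to u$. Divide these inequalities at $x^k$ by $c(r_k)$ and use (4). We obtain $\pi:=-u^{\mathrm T}G(u)\ge0$ and $G(u)+\pi u\ge0$. The last vector is orthogonal to $u$ by the choice of $\pi$. This contradicts exceptional regularity. □

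We close with the first of the two questions at the end of [12], which asks whether the assumption $0\in K$ in Corollary 2.1 is needed. It is. Take

$$K=\{(s,1):s\ge0\},\qquad f(x)=x+(1+x_1)(-x_2,\,x_1).$$

Here $G=f$ and $x^{\mathrm T}G(\lambda x)=\lambda\|x\|^2$. So $f$ is strictly copositive on $\bar S$, and (7) holds with $c(\lambda)=\lambda$. But $f_1=-1$ throughout $K$. At every $x\in K$, the variational inequality therefore fails for $y=x+(1,0)$.
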